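# Polynomial-Time Construction of Small Policy Caches for Weakly Coupled Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents two algorithms that build small policy caches for a region of a Markov decision problem (MDP), with no restriction on the number of exits. Parr (1998) gave a polynomial-time test of whether a cache is $\epsilon$-optimal, and asked whether his search procedure finds a small cache whenever one exists. That procedure can produce exponentially many policies where one would do. The first algorithm given here returns a cache with Bellman error $\epsilon$ that is no larger than the smallest cache with error $\epsilon/\Lambda$, in time polynomial in the input and in the size of that smallest cache. The factor $\Lambda$ is polynomial in the size of the region, the horizon and $\log(1/\epsilon)$. Some polynomial factor is necessary unless P = NP. The second algorithm gives a similar guarantee for optimality at the entry states alone, and for it the exponent of the number of states in $\Lambda$ is optimal unless P = NP.

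## 1 Introduction

A large MDP can often be cut into regions that touch each other at comparatively few states, as the rooms of a building touch at their doors. The best way to act in a region depends on the rest of the problem only through the values of the region's exits. One can therefore prepare a *cache* of policies that contains a good response to every assignment of exit values. Caches for different regions can be built in parallel, combined in one step, and reused in other problems.

The cost of this approach is governed by the size of the caches. For a region with $d$ exits, a grid of exit values calls for about $\epsilon^{-d}$ policies (Hauskrecht, Meuleau, Kaelbling, Dean, & Boutilier, 1998), although a particular region may need very few. The central theorem of Parr (1998, Theorem 2) is that the exit values on which a given cache does worst can be found in polynomial time. His *value space search* repeatedly adds a policy that is optimal for those values. The theorem bounds the cost of one repetition, but not the number of repetitions. Parr left open whether the search finds a cache of polynomial size when there is one.

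This paper gives a guarantee for the whole construction. Consider a region with $n$ states, $d$ exits and discount factor $\beta$, and let $C(\epsilon)$ be the least number of policies that keeps the Bellman error at most $\epsilon$ for all exit values. Theorem 2 gives a deterministic algorithm that achieves error $\epsilon$ with at most

$$C(\epsilon/\Lambda)\ \text{ policies},\qquad \Lambda=O\!\left(\frac{n\,d^3\log(2nd/\epsilon)}{1-\beta}\right),$$

in time polynomial in the input length and $C(\epsilon/\Lambda)$. The algorithm keeps Parr's test and changes the choice of the next policy. From a point where the cache fails, a local search finds a policy that takes over the entire job of one member of the unknown smallest cache.

Theorem 3 treats caches that need to be good only at the states where the region is entered. Parr's algorithm for this case is exponential in $d$. The new algorithm has a size guarantee that gives up a factor of only $O(d^3\log(2d/\epsilon))$ in accuracy. Its time guarantee gives up a further factor that is nearly linear in $n/(1-\beta)$.

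Comparison with a more accurate cache cannot be avoided. Even when a single policy has error $\epsilon$ everywhere, it is NP-hard to find a cache of polynomial size with error $n^{1/2-\gamma}\epsilon$, for any fixed $\gamma>0$ (Theorem 4). In the time bound for the entry-state problem, the factor $n$ cannot be replaced by $n^{1-\gamma}$ times any polynomial in $d$ unless P = NP (Theorem 5).

## 2 Markov Decision Problems

An MDP has rewards $R(s,a)$, transition probabilities $T(s,a,s')$ and a discount factor $0<\beta<1$. Rewards are scaled to lie in $[0,1-\beta]$, so all values lie in $[0,1]$. Policies are deterministic and stationary. All inputs, including the tolerance $0<\epsilon<1$, are rational numbers written in binary.

A *region* $G$ is a set of $n$ states. Its *exits* are the $d\ge1$ outside states that can be reached from it in one step. Its *entry states* are those of its own states that can be reached in one step from outside. Fixing the exit values at a point $v$ of the cube $X=[0,1]^d$ turns $G$ into an MDP of its own.

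Let $f_\pi(s,v)$ be the value of policy $\pi$ in this MDP, with $f_\pi(k,v)=v_k$ at exit $k$, and let

$$Q_\pi(s,a,v)=R(s,a)+\beta\sum_{s'}T(s,a,s')f_\pi(s',v).$$

Both are affine in $v$, with coefficients computable in polynomial time. Their maxima over $\pi$ are written $V^*(s,v)$ and $Q^*(s,a,v)$. For any given $v$, one policy attains all these maxima, and linear programming finds it in polynomial time (Puterman, 1994).

The *Bellman error* of $\pi$ at $v$ is

$$BE(\pi,v)=\max_{s\in G,\,a}\;\big(Q_\pi(s,a,v)-f_\pi(s,v)\big).$$

The Bellman operator is monotone and is a $\beta$-contraction. So if it raises a function $U$ by at most $\epsilon$ at every state, the optimal value function is at most $U+\epsilon/(1-\beta)$. In particular,

$$V^*(s,v)-f_\pi(s,v)\le BE(\pi,v)/(1-\beta).\tag{1}$$

## 3 Policy Caches and Decomposition Algorithms

A cache $\Pi$ is an *$\epsilon$-cover* if for every $v\in X$ some $\pi\in\Pi$ has $BE(\pi,v)\le\epsilon$. The size of the smallest $\epsilon$-cover is $C(\epsilon)$.

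For a distribution $\mu$ on $G$, write $f_\pi(\mu,v)$ and $V^*(\mu,v)$ for averages over $\mu$. A policy *dominates at $\mu$* for $v$ if it maximizes $f_\pi(\mu,v)$ over the cache. The cache is *$\epsilon$-optimal at $\mu$* if, for every $v$, every dominating policy has Bellman error at most $\epsilon$. Parr calls a cache $\epsilon$-optimal when this holds at each entry state. Any such cache is an $\epsilon$-cover, however ties are treated, so $C(\epsilon)$ is a lower bound on its size.

Since 1998, caches have been studied mostly as convex coverage sets for MDPs with several objectives. Optimistic linear support and its descendants examine the corners of the current piecewise-linear value function (Roijers, Whiteson, & Oliehoek, 2015; Alegre, Bazzan, & da Silva, 2022; Alegre, Bazzan, Barreto, & da Silva, 2025). There can be exponentially many corners in $d$. Nemecek and Parr (2021) use upper and lower bounds to decide whether a given new task needs a new policy. Witness methods (Kaelbling, Littman, & Cassandra, 1998; Regan & Boutilier, 2010) avoid enumerating corners, but their time bounds involve the size of an exact solution. This can be exponential when one policy is nearly optimal everywhere.

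Two lines of work compete with the smallest *approximate* solution, and they are the closest to this paper. Diakonikolas and Yannakakis (2008) do so for a fixed number of objectives. In that setting they give up much less accuracy than the algorithms below. Blum, Har-Peled, and Raichel (2016) allow any dimension, but work from an explicit list of points in the unit ball. If $k$ of the points approximate the convex hull to within $\epsilon$, their farthest-point method finds $O(k/\epsilon^{2/3})$ points with error $O(\epsilon^{1/3})$. Their hitting-set methods give smaller error at other costs in size. For a region of an MDP, the list would have an entry for every policy.

Bhattacharyya, Kannan, and Kumar (2023) replace the list by an approximate optimization oracle. They learn a polytope with $k$ vertices to relative error $\delta$ using $(dk)^{\mathrm{poly}(1/\delta)}$ calls.

The algorithms below treat $d$ as part of the input, need no list of candidate policies, and lose no factor in size.

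## 4 Complete Decoupling

This section builds caches that can be combined without ever being revised. The combination step is Theorem 1 of Parr (1998). It is restated here because its proof needs only covers.

**Lemma 1** *If an MDP is partitioned into regions and each region has an $\epsilon$-cover, then the cached policies can be combined into a policy that is within $\epsilon/(1-\beta)$ of optimal, by solving an MDP on the entry states. The combined policy may depend on where the current region was entered.*

**Proof:** Let $W$ solve the high-level equations $W(t)=\max_\pi f_\pi(t,W)$. Here $t$ ranges over entry states, $\pi$ ranges over the cache of the region containing $t$, and $W$ supplies the exit values. For each region $G$ pick a cached $\pi_G$ with $BE(\pi_G,W)\le\epsilon$, and put $U(s)=f_{\pi_G}(s,W)$ for $s\in G$. This is the value of following $\pi_G$ to an exit and the high-level policy afterwards.

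At entry states $U\le W$. Hence for $s\in G$,

$$R(s,a)+\beta\sum_{s'}T(s,a,s')U(s')\le Q_{\pi_G}(s,a,W)\le U(s)+\epsilon .$$

The optimal value is therefore at most $U+\epsilon/(1-\beta)$. ∎

### 4.1 Value Space Search

Parr's test, find-worst, solves the following linear program for each $\pi\in\Pi$, each $s$ and $a$, and each start distribution $\mu$ of interest. It returns the largest optimum and a point that attains it.

*Maximize:*
$$Q_\pi(s,a,v)-f_\pi(s,v)$$

*Subject to:*
$$f_\pi(\mu,v)\ge f_{\pi'}(\mu,v)\quad\forall\pi'\in\Pi,\qquad v\in X.$$

Value space search starts with a policy that is optimal at $v=0$. It adds a policy that is optimal at the returned point until the error is at most $\epsilon$.

**Proposition 1** *Let $0<\gamma<1$ and $\gamma/4\le\epsilon<1/4$. There is a region with $d+2$ states and $C(\gamma/4)=1$ on which some execution of value space search returns $2^d$ policies. If $\gamma>1/2$, every execution does.*

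**Proof:** Take $\beta=1/2$. The entry state moves uniformly to one of $s_1,\dots,s_d$. At $s_i$ there are three actions. They pay $1/4$, $(1+\gamma)/4$ and $\gamma/4$, and go to exit $i$ with probabilities $1/2$, $0$ and $1$ respectively. Otherwise they go to an absorbing state with reward zero. Relative to the first action, their values are

$$0,\qquad(\gamma-v_i)/4,\qquad(\gamma-1+v_i)/4 .$$

Always taking the first action gives error at most $\gamma/4$. No policy has error above $1/4$ anywhere.

Each corner $x$ of $X$ has a unique optimal policy $\pi_x$, which has error $1/4$ at every other corner. As long as the cache consists of such policies, any corner whose policy is missing is a valid answer for find-worst. This gives an execution with $2^d$ policies.

If $\gamma>1/2$, the first action is never optimal. Every policy added is then some $\pi_x$, and all of them are needed. ∎

Since $\gamma$ can be arbitrarily small, the search can fail even in comparison with a far more accurate cache. A worst point lies on the edge of the set that a good policy could serve, and the policy that is optimal there may serve little else. Parr observed that in practice it helps to move the point somewhat inward. The next subsection makes such a move with a guarantee.

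### 4.2 Centering

Let $F$ be the maximum of finitely many affine functions from $X$ to $[0,1]$. A *tangent at $v$* is one of these functions that attains the maximum at $v$. Assume that tangents have descriptions of polynomial length and can be found in polynomial time. In the applications, $F$ is $V^*(\mu,\cdot)$ or $Q^*(s,a,\cdot)$, and each tangent comes with a policy.

An *envelope* is a maximum $L$ of an explicit list of affine functions, with $-1\le L\le F$ on $X$. Let $K_F(\delta)$ be the least $K$ for which there are affine functions $h_1,\dots,h_K$ with

$$F-\delta\le\max_j h_j\le F\quad\text{on }X.$$

Given a tolerance $0<\eta\le1$, put

$$D=d+1,\qquad q=2D\left\lceil\log_2\frac{24D}{\eta}\right\rceil,\qquad\theta=\frac1{2048D},\qquad\delta=\delta(\eta)=\frac{\eta\theta^2}{q}.\tag{2}$$

The function $\delta(\eta)$ is increasing, and $\eta/\delta(\eta)=O(d^3\log(2d/\eta))$. Call $v$ a *witness* against $L$ if $F(v)-L(v)\ge\eta$. Write $x_+=\max(x,0)$.

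The search moves a weighted simplex through $X$. A *frame* consists of affinely independent points $u_1,\dots,u_D\in X$ and positive weights $w_1,\dots,w_D$ that sum to one. With $\hat u=(1,u)$, the *center*, *margin* and *volume* of a frame are

$$v=\sum_iw_iu_i,\qquad M=F(v)-\sum_iw_iL(u_i),\qquad\Delta=\big|\det(w_1\hat u_1,\dots,w_D\hat u_D)\big|.$$

Convexity of $L$ gives $M\le F(v)-L(v)\le2$. Hadamard's inequality gives $\Delta\le D^{D/2}\prod_iw_i\le1$. The *score* of a frame with positive margin is $M^q\Delta$. Define affine coordinates $z_i(u)$ by

$$\hat u-\hat v=\sum_iz_i(u)\,w_i\hat u_i.\tag{3}$$

The first row of (3) says that $\sum_iz_i(u)w_i=0$. There are two kinds of move.

*Shift.* Let $w_k$ be a largest weight and let $i\ne k$. Transfer weight $\theta w_i$ from $k$ to $i$, or from $i$ to $k$. The move is allowed if the margin stays positive and the score grows by a factor of at least $1+\theta^2$.

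*Stretch.* Let $p$ be the tangent found at $v$. The move is allowed if some $i$ and $u\in X$ satisfy

$$|z_i(u)|\ge32q\left(1+\frac{(L(u)-p(u))_+}{M}\right).\tag{4}$$

Put $\tau=1/\lfloor|z_i(u)|/4\rfloor$. Multiply every column $w_k\hat u_k$ by $1-\tau$, and then add $\tau\hat u$ to column $i$. The weights still sum to one, and $u_i$ moves along the segment towards $u$.

Enlarging a determinant to bound coordinates is the idea behind the barycentric spanners of Awerbuch and Kleinberg (2008). A stretch is found by computing an optimal vertex of the following linear program, for each $i$ and each sign.

*Maximize:*
$$\pm z_i(u)-32q\,x/M$$

*Subject to:*
$$x\ge\ell(u)-p(u)\quad\text{for each }\ell\text{ in the list of }L,\qquad x\ge0,\qquad u\in X.$$

Condition (4) can be met exactly when one of the optima is at least $32q$.

The procedure center$(L,v_0)$ starts from the following frame. It has $u_D=v_0$. For $k\le d$, the point $u_k$ is $v_0$ with coordinate $k$ changed by $1/2$ in a direction that stays in $X$, and its weight is $\omega=\eta/(12D)$. The procedure makes allowed moves until none remains. It then returns the final $v$, $p$ and $M$.

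**Lemma 2** *If $v_0$ is a witness against $L$, then* center$(L,v_0)$ *runs in polynomial time, and its output satisfies $\eta/2\le M\le F(v)-L(v)$. Moreover, every affine $h$ with $h\le F$ on $X$ and $h(v)\ge F(v)-\delta$ satisfies*

$$h(u)-p(u)\le\tfrac18\big(M+(L(u)-p(u))_+\big)\qquad\text{for all }u\in X.\tag{5}$$

**Proof:** *The initial score.* Let $g=F(v_0)-L(v_0)$, so that $\eta\le g\le2$. Let $p_0$ be a tangent at $v_0$. Since $p_0-L\ge-1$ on $X$, the initial margin is at least

$$\sum_iw_i(p_0-L)(u_i)\ge(1-d\omega)g-d\omega\ge g-3d\omega\ge3\eta/4 .$$

The initial volume is $(\omega/2)^d(1-d\omega)\ge(\omega/2)^D\ge2^{-q/2}$. The initial score is thus at least $(3\eta/(4\sqrt2))^q\ge(\eta/2)^q$.

*A stretch raises the score.* Write $z=z_i(u)$. Then $4/|z|\le\tau\le8/|z|\le1/(4q)$. By (3), the coefficient of column $i$ in $\hat u$ is $1+z$. The volume is therefore multiplied by

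$$(1-\tau)^d\,|1+\tau z|\ge\tfrac34\cdot3 .$$

In particular the new points are affinely independent. The new center is $(1-\tau)v+\tau u$. By $F\ge p$, the convexity of $L$, and (4), the new margin is at least

$$(1-\tau)M+\tau\big(p(u)-L(u)\big)\ge M-\tau\big(M+(L(u)-p(u))_+\big)\ge M\left(1-\frac1{4q}\right).$$

So the score is multiplied by at least $\frac34\cdot\frac94>1+\theta^2$.

*The number of moves.* The score stays between $(\eta/2)^q$ and $2^q$. There are therefore $O(q\theta^{-2}\log(4/\eta))$ moves. Since $\Delta\le1$ and $M\le2$, every frame visited has $M\ge\eta/2$ and $\Delta\ge(\eta/4)^q$.

*The size of the numbers.* By Cramer's rule, $|z_i(u)|\le1+D^{D/2}(4/\eta)^q$. A move multiplies a common denominator of the weights by the integer $1/\theta$ or the integer $1/\tau$. The weights thus have polynomial length throughout.

The constraints of the stretch program involve only $L$ and $p$, so its vertices have polynomial length whatever the frame. Each stretch then adds polynomially many bits to a common denominator of the points. None of these increments depends on the length of $v_0$. This proves the time bound. It also shows that a common denominator for $v$ is longer than one for $v_0$ by only an additive polynomial amount.

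*The final frame.* Let $w_k$ be the largest weight used for shifts, and fix $i\ne k$. The two shifts would give centers $v_\pm=v\pm\theta w_i(u_i-u_k)$ and margins $M_\pm$. They would multiply the volume by $r_\pm=(1\pm\theta)(1\mp\theta')$, where $\theta'=\theta w_i/w_k\le\theta$. Neither is allowed, so

$$M_\pm\le M\left(\frac{1+\theta^2}{r_\pm}\right)^{1/q}\le M+\frac Mq\left(\frac{1+\theta^2}{r_\pm}-1\right).$$

Also,

$$\frac1{r_+}+\frac1{r_-}=\frac{2(1-\theta\theta')}{(1-\theta^2)(1-\theta'^2)}\le\frac2{1-\theta^2}.$$

The terms involving $L$ cancel in $M_++M_--2M$. Hence

$$F(v_+)+F(v_-)-2F(v)\le\frac{4M\theta^2}{q(1-\theta^2)}\le\frac{5M\theta^2}{q}.\tag{6}$$

Put $e=h-p$, so that $-\delta\le e(v)\le0$. Bound $F$ from below by $h$ at one of $v_\pm$ and by $p$ at the other. The two ways of doing so show that the left side of (6) is at least $\theta w_i|e(u_i)-e(u_k)|-\delta$. Since $M\ge\eta/2$ gives $\delta\le2M\theta^2/q$,

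$$w_i\,|e(u_i)-e(u_k)|\le7M\theta/q .$$

No stretch is allowed, so (4) fails for all $i$ and $u$. By (3),

$$e(u)=e(v)+\sum_iz_i(u)\,w_i\big(e(u_i)-e(u_k)\big)\le224D\theta\,\big(M+(L(u)-p(u))_+\big).$$

Finally $224D\theta<1/8$, which gives (5). ∎

Inequality (5) says that $p$ is a good substitute for $h$ when the margin is small. The next procedure drives the margin down by inserting lowered tangents into a private copy of the envelope. Only the last tangent is returned.

```
refine(L, v):
    Repeat
        (v, p, M) = center(L, v)
        if M ≤ 2η, return p
        c = the largest of η, 2η, 4η, ... that is at most M/2
        L = max(L, p − c)
```

After each update $F(v)-L(v)=c\ge\eta$, so the next call to center again receives a witness. The analysis charges each round to a member of the optimal solution, as Blum et al. (2016) do for their farthest-point method.

**Theorem 1** *Let $K=K_F(\delta(\eta))$. Given an envelope and a witness against it,* refine *returns a tangent in time polynomial in $K$ and the length of its input. Any sequence of such calls, in which each envelope is at least as large as all tangents returned earlier, has at most $K$ members.*

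**Proof:** Fix $h_1,\dots,h_K$ as in the definition of $K_F(\delta)$. The cells $P_j=\{u\in X:h_j(u)\ge F(u)-\delta\}$ cover $X$.

Within one call, let $g_j=\max_X(h_j-L)$ for the current $L$. This is at most $2$ and never increases. Consider a round with $M>2\eta$, and charge it to a $j$ with $v\in P_j$. Before the update, $g_j\ge M-\delta\ge7M/8>\eta$. Now apply (5) to $h_j$:

- Where $L\ge p$, it gives $h_j-L\le M/8$.
- Where $L<p$, it gives $h_j-(p-c)\le5M/8$.

After the update, $g_j$ is thus at most $5/7$ of its former value. So there are $O(K\log(4/\eta))$ rounds. Each adds a function of polynomial length to $L$. By the proof of Lemma 2, each also adds only polynomially many bits to $v$. This proves the time bound.

In the last round, again choose $j$ with $v\in P_j$. On $P_j$, inequality (5) together with $M\le2\eta$ and $(L-p)_+\le F-p$ gives

$$F-p\le\delta+h_j-p\le\delta+\tfrac18(2\eta+F-p).$$

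Since $\delta\le\eta/8$, it follows that $F-p\le3\eta/7<\eta/2$ on all of $P_j$. On the other hand, the envelope supplied to this call lies at least $M\ge\eta/2$ below $F$ at the point $v\in P_j$. Every later envelope is at least $p$, so it has no such point in $P_j$. Different calls therefore end in different cells. ∎

### 4.3 Centered Value Space Search

Say that a distribution $\mu$ on $G$ has *reach* $\rho\in(0,1]$ if the following holds for every policy started from $\mu$. The expected discounted number of visits to each state of $G$, before leaving $G$, is at least $\rho$. The uniform distribution always has reach $1/n$. For an entry state, positive reach is a quantitative form of the assumption about noisy actions that Parr makes for value space search.

**Theorem 2** *There is a deterministic algorithm that, given any region and any $\epsilon$, returns a cache that is $\epsilon$-optimal at the uniform distribution, and hence is an $\epsilon$-cover. The cache has at most $C(\epsilon/\Lambda)$ policies, where*

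$$\Lambda=O\!\left(\frac{n\,d^3\log(2nd/\epsilon)}{1-\beta}\right).$$

*More generally, given a nonempty set $I$ of start distributions and a common reach $\rho$, it returns a cache that is $\epsilon$-optimal at all of them and has at most $|I|\,C(\epsilon/\Lambda)$ policies, with $1/\rho$ in place of $n$ in $\Lambda$. In both cases the time is polynomial in the input length and $C(\epsilon/\Lambda)$.*

**Proof:** It suffices to prove the general statement. Put $\eta=\rho\epsilon$, and define $\Lambda$ by $\epsilon/\Lambda=(1-\beta)\delta(\eta)$. By (2), $\Lambda$ has the stated order. For $\mu\in I$, let $F_\mu=V^*(\mu,\cdot)$. Let $L_\mu$ be the maximum of $-1$ and the functions $f_\pi(\mu,\cdot)$ for $\pi$ in the current cache. The algorithm is as follows.

```
Π = ∅;  μ = any member of I;  v = 0
Repeat
    add to Π the policy of refine(L_μ, v), run for F_μ
    (error, μ, v) = find-worst(Π)
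    if error ≤ ε, return Π
```

The stopping rule ensures that the returned cache is $\epsilon$-optimal at each $\mu\in I$.

The first call to refine receives a witness because $L_\mu=-1$. At a later call, some $\pi$ dominates at $\mu$ for $v$ and has $A=Q_\pi(s,a,v)-f_\pi(s,v)>\epsilon$ for some $s$ and $a$. Let $\pi'$ be $\pi$ with its action at $s$ changed to $a$. Subtracting the evaluation equations of the two policies gives

$$f_{\pi'}(\cdot,v)-f_\pi(\cdot,v)=A\sum_{k\ge0}\beta^kT_{\pi'}^k\mathbf 1_s .$$

Here $T_{\pi'}$ is the transition matrix within $G$, and $\mathbf 1_s$ is the indicator vector of $s$. Averaging over $\mu$ gives $F_\mu(v)-L_\mu(v)\ge\rho A>\eta$. So $v$ is a witness.

The cache only grows, so by Theorem 1 at most $K_{F_\mu}(\delta(\eta))$ calls are made for each $\mu$. By (1), the functions $f_\pi(\mu,\cdot)$ of any $(\epsilon/\Lambda)$-cover approximate $F_\mu$ from below to within $\delta(\eta)$. Hence $K_{F_\mu}(\delta(\eta))\le C(\epsilon/\Lambda)$, which bounds the size. The time bound follows from Theorem 1 and the polynomial cost of find-worst. ∎

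The algorithm does not need to know $C(\epsilon/\Lambda)$. When the entry states have positive reach, they can be taken as $I$, and the cache is then $\epsilon$-optimal in exactly Parr's sense. The uniform distribution requires no assumption about the dynamics, and by Lemma 1 it gives the same global bound of $\epsilon/(1-\beta)$. On the regions of Proposition 1 with $\gamma\le4\epsilon/\Lambda$, the algorithm returns a single policy.

### 4.4 High-Level Optimality

A cover must contain a policy that is good at all states at once. The high-level problem needs less. The *loss* of a cache at an entry state $t$ is

$$\max_{v\in X}\Big(V^*(t,v)-\max_{\pi\in\Pi}f_\pi(t,v)\Big).$$

If all losses are at most $\epsilon$, the high-level solution is within $\epsilon/(1-\beta)$ of optimal at the entry states (Parr, 1998, Section 4.3).

Let $H_t(\epsilon)$ be the size of the smallest cache with loss at most $\epsilon$ at $t$. Let $H^Q(\epsilon)$ be the least $K$ such that each function $Q^*(s,a,\cdot)$, taken separately, is within $\epsilon$ of a maximum of $K$ functions $Q_\pi(s,a,\cdot)$. By (1), both numbers are at most $C((1-\beta)\epsilon)$. Let $b$, with $1\le b\le n$, bound the number of successors that an action has inside $G$.

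**Theorem 3** *There is a deterministic algorithm that returns a cache with loss at most $\epsilon$ at every entry state. The cache has at most $\sum_tH_t(\epsilon/\Lambda_1)$ policies, and the time is polynomial in the input length and $H^Q(\epsilon/\Lambda_2)$, where*

$$\Lambda_1=O\!\left(d^3\log\frac{2d}{\epsilon}\right),\qquad\Lambda_2=O\!\left(\frac{b\,d^3}{1-\beta}\log\frac{2bd}{(1-\beta)\epsilon}\right).$$

**Proof:** Put $\eta=(1-\beta)\epsilon/(2b)$. Define the two factors by $\epsilon/\Lambda_1=\delta(\epsilon/2)$ and $\epsilon/\Lambda_2=\delta(\eta)$.

The first phase approximates $V^*$ using a working cache $\Gamma$, which starts with one arbitrary policy. Let $L_{s,a}=\max_{\pi\in\Gamma}Q_\pi(s,a,\cdot)$ and $L_s=\max_aL_{s,a}$. As in the Witness algorithm (Kaelbling et al., 1998), improvements are sought one successor at a time. For all $s,s'\in G$, all actions $a,a'$ and all $\pi,\pi'\in\Gamma$, solve the following linear program.

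*Maximize:*
$$\beta\,T(s,a,s')\big(Q_{\pi'}(s',a',v)-f_\pi(s',v)\big)$$

*Subject to:*
$$Q_\pi(s,a,v)\ge Q_{\pi''}(s,a,v)\quad\forall\pi''\in\Gamma,\qquad v\in X.$$

At a feasible $v$,

$$Q^*(s,a,v)-L_{s,a}(v)=\beta\sum_{x\in G}T(s,a,x)\big(V^*(x,v)-f_\pi(x,v)\big).$$

Every term is nonnegative, and the term for $x=s'$ is at least the objective. So an optimum of at least $\eta$ supplies a witness against $L_{s,a}$ for $F=Q^*(s,a,\cdot)$. In that case call refine, add its policy to $\Gamma$, and repeat. By Theorem 1 this happens at most $H^Q(\epsilon/\Lambda_2)$ times for each pair $(s,a)$.

Suppose all optima are below $\eta$. Fix $v$, $s$ and $a$, and take a $\pi$ that attains $L_{s,a}(v)$. With $L_k(v)=v_k$ at exit $k$,

$$R(s,a)+\beta\sum_{s'}T(s,a,s')L_{s'}(v)\le Q_\pi(s,a,v)+b\eta\le L_s(v)+b\eta .$$

The Bellman operator thus raises $L$ by at most $b\eta$. It follows that $L_s\le V^*(s,\cdot)\le L_s+\epsilon/2$.

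The second phase builds a fresh cache for each entry state $t$. Let $E$ be the envelope of this cache for $F=V^*(t,\cdot)$, initially $-1$. Maximizing $L_t-E$ over $X$ takes one linear program for each affine piece of $L_t$. While the maximum is at least $\epsilon/2$, call refine with tolerance $\epsilon/2$ at the maximizing point, and add the resulting policy. When this stops, the loss at $t$ is at most $\epsilon$.

By Theorem 1 the number of calls for $t$ is at most $K_F(\epsilon/\Lambda_1)$. This is at most $H_t(\epsilon/\Lambda_1)$, which bounds the size of the union of the fresh caches. It is also at most the number of actions times $H^Q(\epsilon/\Lambda_2)$, because $F=\max_aQ^*(t,a,\cdot)$ and $\Lambda_1\le\Lambda_2$. This bounds the time. ∎

In a sparse model such as a grid, $b$ is a constant, and neither factor depends on the number of states.

## 5 Limits of Decoupling

This section shows that a polynomial gap in accuracy is needed by every efficient algorithm. The first reduction turns set splitting into a problem of balancing signs, as Charikar, Newman, and Nikolov (2011) do for discrepancy. In both reductions, the *sink* is an absorbing state with reward zero.

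**Theorem 4** *For each fixed $0<\gamma<1/2$, it is NP-hard to distinguish regions with $C(\epsilon)=1$ from regions with $C(n^{1/2-\gamma}\epsilon)\ge2^{n^{\Omega(1)}}$. This holds even when $d\le n$ and $1/(1-\beta)\le n$. Moreover, unless P = NP, no polynomial-time algorithm finds an $n^{1/2-\gamma}\epsilon$-cover for every region with $C(\epsilon)=1$.*

**Proof:** An instance of 2-in-4 satisfiability has $N$ variables with values $\pm1$, and $k$ quadruples of variables. A solution makes every quadruple sum to zero. Deciding whether there is a solution is NP-complete (Schaefer, 1978). By adding unused variables, assume that $N\ge k$ and that $N$ is large. Fix an integer $c>1/\gamma$ and put

$$m=N^{2c},\qquad\beta=1-\frac1{2mN},\qquad\epsilon=\frac1{mN}.$$

*The region.* All rewards are zero. The region consists of a sink and $N$ identical blocks, each with its own exits. A block represents $m$ copies of the instance. It has two exits $(r,j,\pm)$ for each copy $r$ and quadruple $j$. Its entry state has two actions, which lead to the heads of a *controlled* chain and a *reference* chain. Each chain has $mN$ states, one for each pair $(r,i)$ of a copy and a variable, and ends at the sink.

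At each chain state the process either leaves the region or advances. Choose the leaving probabilities so that, starting from the head, the process leaves from the $l$-th state with probability $\epsilon\beta^{-l}/4$. Since $\beta^{mN}\ge1/2$, these numbers are at most $\epsilon/2$ and sum to at most $1/2$. The probability of leaving from a state, given that it is reached, is therefore at most $\epsilon$.

On leaving from $(r,i)$, the process picks one of the $4k$ positions in the quadruples uniformly. If this position is in quadruple $j$, the process goes to one of the exits $(r,j,\pm)$. In the reference chain the sign is a fair coin. In the controlled chain there are two actions, $\sigma_{r,i}=\pm1$. The sign is $\sigma_{r,i}$ if the chosen position holds variable $i$, and a fair coin otherwise.

The region has $n=N(2mN+1)+1$ states and $d=2kmN\le n$ exits, and it can be written down in polynomial time.

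*Bellman errors.* The actions at a chain state differ only in the choice of exit, so the error there is at most $\epsilon$. Let $x_{r,j}=v_{(r,j,+)}-v_{(r,j,-)}$. Let $y_{r,j}$ be the sum of the policy's signs over quadruple $j$ in copy $r$. The two action values at the entry state of the block differ by

$$\frac{\beta\epsilon}{32k}\,Z,\qquad Z=\sum_{r,j}y_{r,j}\,x_{r,j}.$$

If the instance has a solution, using it in every copy of every block makes $Z=0$ for all $v$. Then $C(\epsilon)=1$.

Now take a policy in which no copy in any block holds a solution. Each $y_{r,j}$ is even, so $\sum y_{r,j}^2\ge4m$ in every block. Draw $v$ by giving each pair of exits the values $(1,0)$ or $(0,1)$, independently and uniformly. Then $Z$ is symmetric, $\mathbb EZ^2\ge4m$, and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives

$$\Pr\big(Z^2>\tfrac14\mathbb EZ^2\big)\ge\tfrac3{16}.$$

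So each of the events $Z>\sqrt m$ and $Z<-\sqrt m$ has probability at least $3/32$. Whichever action the policy takes at the entry state, its error there exceeds $\epsilon\sqrt m/(64k)$ with at least this probability. By the choice of $c$,

$$\frac{\sqrt m}{64k}\ge\frac{N^{c-1}}{64}\ge n^{1/2-\gamma}$$

for large $N$. The blocks are independent. The policy therefore has error at most $n^{1/2-\gamma}\epsilon$ with probability at most $(29/32)^N$.

It follows that every $n^{1/2-\gamma}\epsilon$-cover with fewer than $(32/29)^N$ policies contains a solution of the instance. This proves the first claim. For the second, run the algorithm up to its time bound and inspect its output for a solution. ∎

The second reduction uses the following result (Håstad, 1999; Zuckerman, 2007). For each fixed $0<\gamma'<1/2$, it is NP-hard to distinguish $N$-vertex graphs whose independence number $\alpha$ is at most $N^{\gamma'}$ from those with $\alpha\ge N^{1-\gamma'}$.

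**Theorem 5** *Fix $0<\gamma<1$ and an integer $k\ge1$. Consider regions with one entry state $t$, $\beta=1/2$ and $d\le n^{1/k}$, and tolerances $\epsilon\ge n^{-O(1)}$. It is NP-hard to distinguish the case $H^Q(\epsilon)=H_t(\epsilon)=1$ from the case $H_t(n^{1-\gamma}\epsilon)\ge2^{n^{\Omega(1)}}$.*

**Proof:** Take $\gamma'=\gamma/3$ and a graph with $N$ vertices, where $N$ is large. The region has one exit for each vertex. Its states are $t$, a sink, and the $k$-tuples $x=(x_1,\dots,x_k)$ of vertices, so $n=N^k+2$. The only action at $t$ pays nothing and moves to a uniformly random tuple.

There are two actions at a tuple $x$. Each begins by picking $i\le k$ uniformly.

- *Take* pays nothing and goes to exit $x_i$ with probability $1/N$.
- *Skip* pays $(k-\frac12)/(2kN)$ and goes to each neighbor of $x_i$ with probability $1/N$.

All remaining probability goes to the sink. The value of take minus the value of skip is $g_x(v)/(2kN)$, where

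$$g_x(v)=\sum_{i=1}^k\Big(v_{x_i}-\sum_{y\sim x_i}v_y\Big)-k+\tfrac12 .$$

Put $\omega=1/(8kN^{k+1})$ and $\epsilon=\omega N^{\gamma'k}$. The wrong action at $x$ lowers the value at $t$ by $2\omega|g_x(v)|$, and these amounts add over the tuples.

Suppose $\alpha\le N^{\gamma'}$. Each bracket in $g_x$ is at most $1$. So $g_x\le1/2$, and $g_x>0$ requires all $k$ brackets to be positive. The vertices whose brackets are positive form an independent set. Hence at most $\alpha^k$ tuples have $g_x(v)>0$, and always skipping loses at most $\omega\alpha^k\le\epsilon$ at $t$. The action values at the other states do not depend on the policy. Thus $H^Q(\epsilon)=H_t(\epsilon)=1$.

Suppose instead that $J$ is an independent set of size $\alpha\ge N^{1-\gamma'}$. For $S\subseteq J$, let $v$ be the indicator vector of $S$. Then $g_x(v)=1/2$ on $S^k$, and $g_x(v)\le-1/2$ on the rest of $J^k$. If a policy chooses take on the subset $B$ of $J^k$, it loses at least $\omega|B\,\triangle\,S^k|$.

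Say that the policy *serves* $S$ if it loses less than $\frac12\omega(\alpha/8)^k$ there. If it serves both $S$ and $S'$, then $|S^k\triangle S'^k|<(\alpha/8)^k$. This forces $|S\setminus S'|<\alpha/8$ and $|S'\setminus S|<\alpha/8$. The sets served by one policy thus lie in a Hamming ball of radius $\alpha/4$. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-\alpha/8}$ of the subsets of $J$.

For large $N$, $n^{1-\gamma}\epsilon<\frac12\omega(\alpha/8)^k$. Therefore $H_t(n^{1-\gamma}\epsilon)\ge e^{\alpha/8}$. ∎

Suppose that the time bound of Theorem 3 held for $\beta=1/2$ with $\Lambda_2=n^{1-2\gamma}(d\log(2/\epsilon))^{c}$, for some constants $\gamma,c>0$. Take $k>c/\gamma$, and run the algorithm on the regions above with tolerance $n^{1-\gamma}\epsilon$. For large $n$ this gives $\Lambda_2\le n^{1-\gamma}$. In the first case the algorithm would halt within a fixed polynomial time. In the second it could not, because its output would be too long. This would imply P = NP, so the exponent of $n$ obtained from Theorem 3 is optimal under that assumption.

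## 6 Conclusion

This paper extended the polynomial-time test of a policy cache to a construction with bounds on both time and size. The resulting cache is no larger than the best cache that is more accurate by a polynomial factor. The time is polynomial in the input and in the size of that best cache, for any number of exits. The same centering procedure gives caches that are nearly optimal at the high level.

These results answer Parr's question. Value space search need not find a small cache when one exists. Unless P = NP, no efficient algorithm does so at the same accuracy. A polynomial gap in accuracy is necessary, and for polynomial horizons it is sufficient.

The exact gap remains undetermined. The lower bound of Theorem 4 does not match the factor in Theorem 2, and the factor $d^3$ is not known to be necessary in either algorithm. The constants in (2) are large, and the algorithms have not been tested in practice.
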